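# Locally Private $k$-Means with Optimal Multiplicative Error for Fixed $k$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kaplan and Stemmer gave a constant-round locally private protocol for Euclidean $k$-means with constant multiplicative error and additive error roughly $n^{0.67}$. We determine how close to 1 the multiplicative error can be brought at this additive error. Our setting is pure local privacy, with fixed $k\ge3$ and $\varepsilon\le1$, dimension between $\log^3 n$ and a small power of $n$, and no restriction on running time.

The answer is $1+\Theta(1/\log^2 n)$. Four rounds achieve it, and no amount of interaction does better. For one-round protocols the answer is $1+\Theta(1/\log n)$. We also show that locally private coresets need multiplicative error $1+\Omega(1/\log^{3/2}n)$, so they cannot match the best clustering protocol. The four-round protocol rests on a stability inequality that holds for the optimal clustering of every point set.

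## 1 Introduction

In the Euclidean $k$-means problem we are given a database $S=(x_1,\dots,x_n)$ of points in the unit ball $\mathcal B\subseteq\mathbb R^d$, and we look for a set $C$ of $k$ centers with small

$$\operatorname{cost}_S(C)=\sum_{i=1}^n\min_{c\in C}\|x_i-c\|^2 .$$

In the *local model* of differential privacy (LDP), each point stays with its owner, and the server sees only randomized messages. We say that a protocol is a *$(\gamma,\eta)$-approximation* if, for every $S$, its output satisfies $\operatorname{cost}_S(C)\le\gamma\cdot\mathrm{OPT}_S+\eta$ with probability at least $0.9$. Here $\mathrm{OPT}_S$ is the optimal cost.

Kaplan and Stemmer [13] obtained $\gamma=O(1)$ and $\eta=\tilde O(n^{0.67}d^{1/3}k^2)$ in a constant number of rounds. They also introduced locally private coresets. A weighted set $P$ is a *$(\gamma,\eta)$-coreset* of $S$ if every set $C$ of $k$ centers satisfies

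$$\operatorname{cost}_P(C)\le\gamma\operatorname{cost}_S(C)+\eta\qquad\text{and}\qquad\operatorname{cost}_S(C)\le\gamma\operatorname{cost}_P(C)+\eta .$$

How much of the multiplicative error in these results is forced by privacy? A trusted curator can cluster with none at all, since the exponential mechanism gives $\gamma=1$ and $\eta=O(kd\log(n)/\varepsilon)$. We show that the local model is different, and we find the exact order of $\gamma-1$.

**Theorem 1.1.** *Fix $k\ge3$, $\varepsilon\in(0,1]$ and $\theta\in(\frac12,1)$. Let $n$ be large and let $\log^3n\le d\le n^{\theta-1/2}$. Consider $\varepsilon$-LDP protocols with public randomness and unrestricted running time.*

1. *With additive error $n^\theta$, the best multiplicative error for $k$-means is $1+\Theta(1/\log^2n)$. It is achieved in four rounds.*
2. *With additive error $n^\theta$ and one round, the best multiplicative error is $1+\Theta(1/\log n)$, both for $k$-means and for coresets.*
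3. *With additive error $n^\theta$, coresets need multiplicative error $1+\Omega(1/\log^{3/2}n)$ in any number of rounds.*
4. *With multiplicative error exactly 1, the best additive error for $k$-means is $\Theta(n/\log^2n)$.*

### 1.1 The trade-off between the two errors

Theorem 1.1 follows from bounds for each ratio $1+\alpha$. The additive error has the form $F(\alpha)\sqrt n/\varepsilon$, and Table 1 lists the bounds on $F$. In particular, $F(\alpha)=2^{\Theta(1/\sqrt\alpha)}$ with interaction and $F(\alpha)=2^{\Theta(1/\alpha)}$ without it.

| Reference | Task | Rounds | $F(\alpha)$ |
|---|---|---|---|
| [3, 4, 10] | $k$-means | 1 | $2^{\tilde O(1/\alpha^2)}$ |
| Stemmer [18] (constant $\varepsilon$) | $k$-means | interactive | $\Omega(1)$ |
| **Theorem 3.6** | $k$-means | 4 | $2^{O(1/\sqrt\alpha)}$ |
| **Theorem 4.3** | $k$-means | any | $2^{\Omega(1/\sqrt\alpha)}$ |
| **Theorem 5.2** | $k$-means, coresets | 1 | $2^{O(1/\alpha)}$ |
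| **Theorem 4.5** | $k$-means, coresets | 1 | $2^{\Omega(1/\alpha)}$ |
| **Theorem 5.3** | coresets | any | $2^{\Omega(1/\alpha^{2/3})}$ |

**Table 1**: Additive error divided by $\sqrt n/\varepsilon$, for fixed $k$ and ratio $1+\alpha$. Upper bounds omit factors $\sqrt d$ and $\operatorname{polylog}n$. Our lower bounds assume $k\ge3$, small $\alpha$, and $n,d\ge\operatorname{poly}(1/\alpha)$, and they hold until the additive error reaches $\operatorname{poly}(\alpha)\cdot n$.

We do not determine the dependence on $k$, we make no claims about running time, and our lower bounds are for pure privacy only. For interactive coresets a gap remains between the exponents $2/3$ and $1$.

### 1.2 Earlier work on locally private $k$-means

Nissim and Stemmer [17] gave the first protocol with a provable guarantee, with ratio $O(k)$. After [13] made the ratio constant, Stemmer [18] lowered the additive error to about $n^{1/2+a}$ for any constant $a>0$. He also proved an $\Omega(\sqrt n)$ lower bound, which does not grow as the ratio approaches 1.

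Chang, Ghazi, Kumar and Manurangsi [3] and Chaturvedi, Jones and Nguyen [4] came within a factor $1+\alpha$ of any non-private algorithm in one round; see also [10]. These protocols project to dimension $\tilde O(\log(k)/\alpha^2)$ and discretize there. With an exact solver and additive error $n^{0.67}$, they give ratio $1+(\log n)^{-1/2+o(1)}$ for fixed $k$.

In the centralized model, Ghazi et al. [12] proved computational hardness for very accurate private coresets, assuming one-way functions. Our lower bounds are unconditional.

### 1.3 Our techniques

#### 1.3.1 The protocol

Polynomials of degree $D$ in bounded linear forms can be summed privately with error about $2^{O(D)}\sqrt n$. It is therefore natural to replace the cost by a polynomial, as is done in private query release [20]. The cost has a crease along the bisector of any two centers, and smoothing the crease at width $\delta$ takes degree about $1/\delta$. For arbitrary centers this changes the cost by about $\delta$, which leads to $2^{O(1/\alpha)}$.

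For clustering, it suffices to have a polynomial that never underestimates the cost and is accurate *at the optimum*. An optimal clustering cannot have many points near a bisector, since moving them across and recomputing the means would lower the cost. The move of a single point underlies Hartigan's method [19]. By moving sets of points, chosen along a random direction, we show that smoothing costs only about $\delta^2$ at the optimum (Lemma 3.1). The width has to be measured in a norm defined by the second moments of the data, and this is where we use interaction.

#### 1.3.2 The lower bounds

For a standard Gaussian in $\mathbb R^t$, all directions are equally good for 2-means. A ripple of frequency $\sqrt t$ along a hidden direction makes that direction better by a relative amount $\Theta(1/t^2)$. Finding it takes $2^{\Omega(t)}$ users. Hidden-direction distributions of this kind come from [7, 1]. The new point is their effect on the $k$-means objective.

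For one round we use mixtures of biased product distributions with matching moments, as Dagan and Feldman [6] did for learning halfspaces. Heavy points hold $k-1$ centers in place. The right location for the last center then depends on the cost of a cloud of points lying across a bisector.

## 2 Preliminaries

Throughout, $n\ge2$, $0<\varepsilon\le1$ and $0<\alpha\le\frac12$. The notation $O_k(\cdot)$ hides factors that depend only on $k$. For a distribution $\mathcal D$ and a function $g$, we write $\mathcal D(g)=\mathbb E_{x\sim\mathcal D}\,g(x)$. The cost of a partition is the sum of squared distances from the points to the means of their parts.

### 2.1 Preliminaries from local privacy

**Definition 2.1** ([14]). *In a local protocol, a server exchanges messages from a countable set with $n$ users, each holding one point, over finitely many rounds. The protocol is $\varepsilon$-LDP if, for every value of the public randomness, changing one user's point changes the probability of each transcript by a factor of at most $e^\varepsilon$. In a one-round protocol all users speak once, simultaneously.*

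We count the server's coins as public. A user may speak in every round. We use a form of the mean estimation mechanism of [8].

**Lemma 2.2.** *Let $\phi$ be a public map into the unit ball of $\mathbb R^N$. There is a one-round $\varepsilon$-LDP protocol that estimates $\sum_i\phi(x_i)$ with an error vector $\xi$ such that $\mathbb E\|\xi\|^2=O(Nn/\varepsilon^2)$. Moreover, for every fixed unit vector $a$, with probability at least $1-\beta$,*
$$|\langle\xi,a\rangle|=O\big(\sqrt{n\log(2/\beta)}/\varepsilon\big).$$

*Proof.* Let $g_i$ be public independent standard Gaussian vectors. User $i$ sends a sign $s_i$ with mean $\tanh(\varepsilon/2)\,\|\phi(x_i)\|\operatorname{sign}\langle g_i,\phi(x_i)\rangle$, which is $\varepsilon$-private. The estimate $\sqrt{\pi/2}\,\coth(\varepsilon/2)\sum_is_ig_i$ is unbiased. Since $|\langle s_ig_i,a\rangle|=|\langle g_i,a\rangle|$, its summands are $O(1/\varepsilon)$-subgaussian in every direction. □

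The next lemma is a standard information bound; compare [9, 11].

**Lemma 2.3.** *Let $v$ be uniform on a finite set. Let $\mathcal D_v,\mathcal D'_v$ be distributions such that*
$$\mathbb E_v\big(\mathcal D_v(g)-\mathcal D'_v(g)\big)^2\le\lambda^2\quad\text{for every $g$ with values in }[-1,1].$$
*Let $P_v,P'_v$ be the transcript distributions of an $\varepsilon$-LDP protocol on $n$ independent samples from $\mathcal D_v$ and from $\mathcal D'_v$, respectively. Suppose that either (a) $\mathcal D'_v$ does not depend on $v$, or (b) the protocol has one round. Then $\mathbb E_v\,\mathrm{TV}(P_v,P'_v)=O(\varepsilon\lambda\sqrt n)$.*

*Proof.* Fix the public randomness. The probability of a possible transcript $\tau$ factors as $\prod_iq_{i,\tau}(x_i)$, where $\sup q_{i,\tau}\le e^\varepsilon\inf q_{i,\tau}$. Put $\Delta_i=\mathcal D_v(q_{i,\tau})/\mathcal D'_v(q_{i,\tau})-1\ge e^{-1}-1$.

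The function $P'_v(\tau)(1+\Delta_i)$ is the transcript distribution when only user $i$ samples from $\mathcal D_v$. Hence $\mathbb E_{P'_v}\Delta_i=0$, and
$$\mathrm{KL}(P'_v\|P_v)=-\sum_i\mathbb E_{P'_v}\ln(1+\Delta_i)\le O(1)\sum_i\mathbb E_{P'_v}\Delta_i^2 .$$

The function $g=q_{i,\tau}/\inf q_{i,\tau}-1$ takes values in $[0,2\varepsilon]$, and $|\Delta_i|\le|\mathcal D_v(g)-\mathcal D'_v(g)|$. So $\mathbb E_v\Delta_i^2\le4\varepsilon^2\lambda^2$ for each fixed $\tau$.

In case (a) we can exchange the expectations over $v$ and $\tau$. In case (b), $\Delta_i$ depends on $\tau$ only through the message of user $i$. The law of that message is at most $e^\varepsilon$ times its law on a fixed input, so the exchange costs a factor of at most $e$. In both cases $\mathbb E_v\mathrm{KL}=O(n\varepsilon^2\lambda^2)$, and Pinsker's inequality finishes the proof. □

### 2.2 Tools from clustering

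**Theorem 2.4** ([3]). *There is a one-round $\varepsilon$-LDP protocol that, with probability $0.99$, outputs a set $A\subseteq\mathcal B$ of $O(k)$ points with*
$$\operatorname{cost}_S(A)\le O(1)\cdot\mathrm{OPT}_S+k^{O(1)}\sqrt{dn}\,\operatorname{polylog}(n)/\varepsilon .$$

We allow $O(k)$ points so that the confidence can be raised by taking the union of a few parallel runs.

**Theorem 2.5** ([15]). *For every $S$, with probability $0.99$, a normalized Gaussian projection to dimension $O(\log(k/\alpha)/\alpha^2)$ preserves the costs of all partitions of $S$ into at most $k$ parts within a factor $1+\alpha$.*

### 2.3 Polynomial approximation

We use three classical facts.

**(P1)** If a polynomial of degree $D\ge1$ is bounded in absolute value by 1 on $[0,1]^k$, then the absolute values of its coefficients sum to $2^{O_k(D)}$.

**(P2)** (Jackson's theorem; see [16].) Every 1-Lipschitz function on $[0,1]^k$ is uniformly within $\alpha$ of a polynomial of degree $O_k(1/\alpha)$.

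**(P3)** (The dual form of Bernstein's theorem on $|z|$; see [2].) For every $t\ge1$ there are symmetric distributions $\mu_0,\mu_1$ on $[-\frac12,\frac12]$ whose first $t$ moments agree, and such that $\mathbb E_{\mu_1}|z|-\mathbb E_{\mu_0}|z|=\Omega(1/t)$.

We also need Jackson's kernel, viewed as a noise distribution.

**Lemma 2.6.** *For $0<\delta\le\frac12$ there is a random variable $\zeta\in[-1,1]$ with $\mathbb E\zeta^2=O(\delta^2)$ whose distribution function on $[-1,1]$ is a polynomial $J$ of degree $O(1/\delta)$.*

*Proof.* Let $N=\Theta(1/\delta)$ be odd, so that $h(s)=\sin(N\arcsin s)/s$ is a polynomial of degree $N-1$. Take the density proportional to $h^4$. We have $|h(s)|\le\min\{N,1/|s|\}$, and $h(s)\ge N/2$ for $|s|\le1/N$. Hence $\int h^4=\Omega(N^3)$ and $\int s^2h^4=O(N)$. □

## 3 Private $k$-means – a four-round protocol

The main step is a two-round procedure that turns a constant-factor solution into a nearly optimal one. We first prove the geometric fact on which it relies.

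### 3.1 Optimal clusterings have few near-ties

Let $X$ be a finite multiset of points $x=(y,z)$ in an orthogonal sum $V\oplus W$. Let $T,\delta>0$, and let $Q$ be a symmetric operator on $W$ with

$$\sum_{(y,z)\in X}zz^\top\preceq Q,\qquad\operatorname{tr}Q\le T,\qquad Q\succeq\delta^2T\cdot I.\tag{1}$$

Fix an optimal partition of $X$ into at most $k$ nonempty clusters $X_i$, with sizes $n_i$ and means $c_i=(a_i,b_i)$. By optimality, each point belongs to the cluster of a nearest mean. Define

$$w_i=Q^{-1/2}b_i,\qquad h_{ij}=\|w_i-w_j\| .$$

Since $n_ib_ib_i^\top\preceq\sum_{X_i}zz^\top\preceq Q$, we have $\|w_i\|\le1/\sqrt{n_i}$. Together with the last condition in (1), this gives

$$h_{ij}\le\frac2{\sqrt{\min\{n_i,n_j\}}}\qquad\text{and}\qquad h_{ij}\le\frac{\|c_i-c_j\|}{\delta\sqrt T}.\tag{2}$$

**Lemma 3.1** (Stability). *Let $\rho:X\to[0,\infty)$ satisfy*
$$\rho(x)\le\|Q^{1/2}(z-b_s)\|+\delta T/\sqrt{n_s}\quad\text{for every $x=(y,z)\in X$ and every cluster $s$.}\tag{3}$$
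*For $i\ne j$ and $\kappa\ge0$, let*
$$B=\big\{x\in X_i:\ \|x-c_j\|^2-\|x-c_i\|^2\le\kappa h_{ij}\rho(x)\big\},\qquad G=\sum_{x\in B}\kappa h_{ij}\rho(x).$$
*Then $G\le400(\kappa^2+\delta^2)T$.*

*Proof.* We start with two observations.

*Bounded subset sums.* Suppose that, for some cluster $s$, every $B'\subseteq B$ has $\|\sum_{x\in B'}(x-c_s)\|\le H$. For any $g\in W$, splitting $B$ by the sign of $\langle z-b_s,g\rangle$ gives $\sum_B|\langle z-b_s,g\rangle|\le2H\|g\|$. Taking the expectation over $g\sim N(0,Q)$ gives
$$\sqrt{2/\pi}\,\sum_B\|Q^{1/2}(z-b_s)\|\le2H\sqrt T .$$
By (3),
$$\sum_{x\in B}\rho(x)\le3H\sqrt T+|B|\,\delta T/\sqrt{n_s}.\tag{4}$$

*Moving a set.* Move a set $B'\subseteq B$ from cluster $i$ to cluster $j$, keeping the centers fixed. This raises the cost by at most $G$. Let $s\in\{i,j\}$ and $\sigma=\sum_{B'}(x-c_s)$, and suppose that cluster $s$ now has at most $N$ points. The vectors $x-c_s$ in this cluster sum to $\pm\sigma$. So shifting $c_s$ by $\pm\sigma/N$ lowers the cost by at least $\|\sigma\|^2/N$. By optimality,
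$$\Big\|\sum_{x\in B'}(x-c_s)\Big\|^2\le NG.\tag{5}$$

Now let $\nu=\min\{n_i,n_j\}$.

**Case 1: $|B|\le\nu$.** Choose $s\in\{i,j\}$ with $n_s=\nu$. Then (5) holds with $N=2\nu$ for every $B'\subseteq B$, so (4) holds with $H=\sqrt{2\nu G}$. Multiplying (4) by $\kappa h_{ij}\le2\kappa/\sqrt\nu$ gives
$$G\le9\kappa\sqrt{GT}+2\kappa\delta T .$$
Hence $G\le81\kappa^2T+4\kappa\delta T$.

**Case 2: $|B|>\nu$.** As $|B|\le n_i$, we have $\nu=n_j$. Write $\Delta=\|c_i-c_j\|$. The mean of $B$ is at least as close to $c_i$ as to $c_j$, so its distance from $c_j$ is at least $\Delta/2$. Applying (5) with $B'=B$, $s=j$ and $N=2|B|$ yields
$$|B|\Delta^2\le8G.\tag{6}$$

Next we use a different move. Serve all of $X_j$ by $c_i$, which adds $\nu\Delta^2$ to the cost. Place the freed center at the mean of a nonempty set $B'\subseteq B$, which saves $\|\sum_{B'}(x-c_i)\|^2/|B'|$. By optimality and (6),
$$\Big\|\sum_{x\in B'}(x-c_i)\Big\|^2\le\nu|B|\Delta^2\le8\nu G .$$

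So (4) holds with $s=i$ and $H=\sqrt{8\nu G}$. Multiply it by $\kappa h_{ij}$, using the first bound of (2) on the first term and the second bound on the second term. Since $|B|\le n_i$, we get
$$G\le6\kappa\sqrt{8GT}+\kappa\Delta\sqrt{|B|T}\le7\kappa\sqrt{8GT}.$$
Hence $G\le392\kappa^2T$. □

### 3.2 Refining a constant-factor solution

---

**Algorithm `Refine`**

**Input:** A public set $A\subseteq\mathcal B$ of $O(k)$ points, and parameters $\varepsilon$ and $\delta\in(0,\frac12]$.

1. Let $V=\operatorname{span}A$, and let $x^\perp$ be the component of $x$ orthogonal to $V$. Use Lemma 2.2 with parameter $\varepsilon/2$ to obtain a positive semidefinite overestimate $\hat M$, on $V^\perp$, of $M=\sum_{x\in S}x^\perp(x^\perp)^\top$.

   % Symmetrize the estimate, add $\Theta(\sqrt{dn}/\varepsilon)\cdot I$, and take the positive part.

2. Let $T=1+\operatorname{tr}\hat M$. Let $W$ be the span of the eigenvectors of $\hat M$ with eigenvalue at least $\delta^2T$, and let $Q$ be the restriction of $\hat M$ to $W$. Publish these, together with the sets $Y$ and $\mathcal N$ of Claim 3.2.

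3. A user holding $x$ computes:
   - the point $y\in Y$ nearest to the projection of $x$ on $V$, and the projection $z$ of $x$ on $W$;
   - the point $q\in\mathcal N$ nearest to $Q^{1/2}z$;
   - the least $r\in\{2^l\delta T/\sqrt n:l=0,1,\dots\}$ with $r\ge\|Q^{1/2}z-q\|$;
   - her *type* $\pi=(y,q,r)$, and the vector $u=(Q^{1/2}z-q)/r$.

4. Let $\bar u=(1,u)/\sqrt2$. Use Lemma 2.2 with parameter $\varepsilon/2$ and $\phi(x)=e_\pi\otimes\bar u^{\otimes D}$ to estimate, for each type, the sum of $\bar u^{\otimes D}$ over its users.

   % The degree $D=O(k/\delta)$ and the polynomials $P_{C,\pi}$ are defined below.

5. A *candidate* is a list $C$ of at most $k$ points of $V\oplus W$, each of norm at most 2. Output a candidate that minimizes, to within 1, the resulting estimate of $\sum_{\text{users}}P_{C,\pi}(u)$.

---

The algorithm is $\varepsilon$-LDP by composition. Its output always costs at most $9n$, so in proving Lemma 3.5 below we may assume that $d^{3/2}\sqrt n/\varepsilon\le n$. By Lemma 2.2 and a union bound over a net of the sphere, the following event has probability at least $0.99$. We condition on it.

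> **Event $E_1$:** $\quad M\preceq\hat M\preceq M+O(\sqrt{dn}/\varepsilon)\cdot I$.

Since $\|x^\perp\|\le\min\{1,\operatorname{dist}(x,A)\}$, we then have
$$1\le T\le\operatorname{cost}_S(A)+O(d^{3/2}\sqrt n/\varepsilon)\qquad\text{and}\qquad T=O(n).\tag{7}$$
Let $X$ be the multiset of the users' pairs $(y,z)$. It satisfies (1).

**Claim 3.2.** *There are sets $Y\subseteq V\cap\mathcal B$ and $\mathcal N\subseteq W$, with $0\in\mathcal N$, that depend only on public information and have the following properties.*

1. *For every $x\in\mathcal B$, the projection of $x$ on $V$ is within $\delta^2\operatorname{dist}(x,A)+1/n$ of $Y$.*
2. *The function $\rho=r/6$ satisfies (3).*
3. *The points of $\mathcal B$ have at most $2^{O_k(1/\delta)}\log^3n$ types.*

*Proof.* For each $a\in A$ and each power of two $R\in[1/n,4]$, put into $Y$ a $(\delta^2R/2)$-net of the points of $V\cap\mathcal B$ within distance $R$ of $a$. This gives item 1, with $|Y|=\delta^{-O(k)}\log n$.

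Consider the ellipsoid $E=\{Qw:\|w\|\le1\}$, whose semi-axes $\lambda_l$ sum to at most $T$. Discarding the axes with $\lambda_l<\delta T$ moves each point by at most $\delta T$. The remaining ellipsoid contains a ball of radius $\delta T$ in its span. By comparing volumes, it has a $\delta T$-net of size at most
$$\prod_{\lambda_l\ge\delta T}\frac{3\lambda_l}{\delta T}\le\exp\Big(\sum_l\frac{3\lambda_l}{\delta T}\Big)\le e^{3/\delta}.$$
This is a $2\delta T$-net of $E$. Let $\mathcal N$ consist of $0$ and the copies of this net scaled by $1/\sqrt\nu$, for all powers of two $1\le\nu\le n$.

Given a cluster $s$, choose such a $\nu$ in $(n_s/2,n_s]$. Then $Q^{1/2}b_s=Qw_s$ lies in $E/\sqrt\nu$, so it is within $3\delta T/\sqrt{n_s}$ of $\mathcal N$. Therefore
$$r\le\max\big\{\delta T/\sqrt n,\ 2\|Q^{1/2}z-q\|\big\}\le2\|Q^{1/2}(z-b_s)\|+6\delta T/\sqrt{n_s},$$
which is item 2.

Finally, $0\in\mathcal N$ implies $\|Q^{1/2}z-q\|\le\sqrt T$. As $T\ge1$, the radius $r$ takes $O(\log(n/\delta))$ values. Item 3 follows. □

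**The polynomials.** We consider only types attained by points of $\mathcal B$. Fix a type $\pi=(y,q,r)$ and a candidate $C$ with centers $c_i=(a_i,b_i)$. Define the affine functions
$$\ell_i(u)=\|y-a_i\|^2+\|b_i\|^2-2\langle q+ru,\,Q^{-1/2}b_i\rangle .$$
A user of type $\pi$ has $\|(y,z)-c_i\|^2=\|z\|^2+\ell_i(u)$. By (7), both $\|q\|$ and $r$ are $O(\sqrt T)$. Hence $|\ell_i|=O(1/\delta)$ on the unit ball.

We choose a center by a noisy tournament. Let $\zeta_2,\zeta_3,\dots$ be independent copies of the variable in Lemma 2.6. Center 1 starts as the leader, and centers $j=2,3,\dots$ challenge the current leader $i$ in turn. Let $f=\ell_i-\ell_j$, and let $L$ be the norm of its gradient.

- If $L=0$, or $f$ has no zero on the unit ball, then $j$ wins exactly when $f>0$. This outcome does not depend on $u$.
- Otherwise $|f|\le2L$ on the unit ball, and $j$ wins exactly when $f(u)>2L\zeta_j$. This has probability $J(f(u)/(2L))$.

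In either case, the winner's value $\ell(u)$ exceeds the loser's by at most $2L|\zeta_j|$.

Let $P_{C,\pi}(u)$ be the expectation of $\ell_i(u)$ for the final leader $i$. On the unit ball this is a polynomial of degree at most $D=O(k/\delta)$, and
$$P_{C,\pi}(u)\ge\min_i\ell_i(u).\tag{8}$$

**Claim 3.3.** *With probability $0.99$, the estimates in Step 5 are accurate to within $\eta_0=2^{O_k(1/\delta)}\operatorname{polylog}(n)\sqrt n/\varepsilon$, simultaneously for all candidates.*

*Proof.* The polynomial $P_{C,\pi}$ is a sum over at most $2^k$ histories of the tournament. Each term is one function $\ell_i$ times at most $k-1$ factors of the form $0$, $1$, $J(f/(2L))$ or $1-J(f/(2L))$.

An affine function bounded by 1 on the unit ball, including the constant 1, equals $\langle a,\bar u\rangle$ for some $\|a\|\le\sqrt2$. By (P1), $P_{C,\pi}$ is therefore a linear combination of products $\prod_{l=1}^D\langle a_l,\bar u\rangle$ with unit vectors $a_l$, and its coefficients have absolute sum $2^{O(D)}$.

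As $\dim W\le\delta^{-2}$, the sphere containing the $a_l$ has a $\frac12$-net of size $2^{O(1/\delta^2)}$. Apply Lemma 2.2 to the vectors $e_\pi\otimes a_1\otimes\dots\otimes a_D$, for all types and all $D$-tuples from the net. With probability $0.99$, all these errors are at most $O_k(1)\operatorname{poly}(1/\delta,\log n)\sqrt n/\varepsilon$. By multilinearity, passing from the net to arbitrary unit vectors loses a factor of at most $2^D$. Summing over the types proves the claim. □

**Claim 3.4.** *Let $C^*$ be the list of means of an optimal partition of $X$. Then*
$$\sum_{\text{users}}\big(\|z\|^2+P_{C^*,\pi}(u)\big)\le\mathrm{OPT}_X+O_k(\delta^2T).$$

*Proof.* By linearity of expectation, we may use the same noise values for all users. Fix them, and let $\zeta^*=\max_j|\zeta_j|$.

Consider a point $x\in X_i$ whose tournament is not won by $i$. There is a chain $i=j_0,j_1,\dots,j_m$ with $m<k$, in which each center is eliminated by the next and $j_m$ is the final leader. The match between $j_s$ and $j_{s+1}$ has $L=2rh_{j_sj_{s+1}}$. So
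$$\ell_{j_{s+1}}(u)\le\ell_{j_s}(u)+4rh_{j_sj_{s+1}}\zeta^* .$$

Let $j$ maximize $h_{ij}$ among $j_1,\dots,j_m$. By the triangle inequality, $h_{j_sj_{s+1}}\le2h_{ij}$ for every $s$. Hence every member of the chain has value at most
$$\ell_i(u)+\kappa h_{ij}\rho(x),\qquad\text{where }\kappa=48k\zeta^*\text{ and }\rho=r/6 .$$

Applied to $j$, this shows that $x$ lies in the set $B$ of Lemma 3.1 for the pair $(i,j)$. Applied to $j_m$, it shows that the excess cost of $x$ is at most its contribution to $G$. So the total excess is at most $400k^2(\kappa^2+\delta^2)T$. Finally, $\mathbb E(\zeta^*)^2\le k\,\mathbb E\zeta^2=O(k\delta^2)$. □

**Lemma 3.5.** *With probability $0.98$, the output $\hat C$ of `Refine` satisfies*
$$\operatorname{cost}_S(\hat C)\le\mathrm{OPT}_S+O_k(\delta^2)\big(\mathrm{OPT}_S+\operatorname{cost}_S(A)\big)+2^{O_k(1/\delta)}d^{3/2}\operatorname{polylog}(n)\frac{\sqrt n}\varepsilon .$$

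*Proof.* The list $C^*$ is a candidate. By (8) and Claims 3.3 and 3.4,
$$\operatorname{cost}_X(\hat C)\le\mathrm{OPT}_X+\eta_1,\qquad\text{where }\eta_1=O_k(\delta^2T)+2\eta_0+1 .$$

Let $S'$ be the projection of $S$ on $V\oplus W$. By Claim 3.2 and Minkowski's inequality, $\sqrt{\operatorname{cost}_{S'}(C)}$ and $\sqrt{\operatorname{cost}_X(C)}$ differ by at most $\tau=\delta^2\sqrt{\operatorname{cost}_S(A)}+1/\sqrt n$ for every $C$. Therefore
$$\operatorname{cost}_{S'}(\hat C)\le\big(\sqrt{\mathrm{OPT}_{S'}+\eta_1}+2\tau\big)^2\le(1+\delta^2)(\mathrm{OPT}_{S'}+\eta_1)+8\tau^2/\delta^2.\tag{9}$$

It remains to undo the projection, which is the usual argument for principal components [5]. Let $Z$ be the sum of the squared norms of the discarded components. Then $\operatorname{cost}_S(\hat C)=\operatorname{cost}_{S'}(\hat C)+Z$.

By $E_1$, the second-moment matrix of the discarded components has norm at most $\delta^2T$. Centering the discarded components of one cluster thus saves at most $\delta^2T$. Hence $\mathrm{OPT}_S\ge\mathrm{OPT}_{S'}+Z-k\delta^2T$. Combining this with (7), (9) and $\mathrm{OPT}_{S'}\le\mathrm{OPT}_S$ proves the lemma. □

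### 3.3 The complete protocol

**Theorem 3.6.** *For every $k$ and $\alpha$ there is a four-round $\varepsilon$-LDP $(1+\alpha,\eta)$-approximation for $k$-means with*
$$\eta=\Big(2^{O_k(1/\sqrt\alpha)}\operatorname{polylog}(n)+O(k\sqrt d)\Big)\frac{\sqrt n}\varepsilon .$$

*Proof.* The users apply the public projection of Theorem 2.5. With probability $0.99$, all the images have norm $O(\sqrt{\log n})$. The users divide by this bound, and a user whose point is still outside the unit ball uses the origin instead. Undoing the scaling multiplies additive errors by $O(\log n)$.

On the projected data, run Theorem 2.4 to obtain $A$. Then run `Refine` with $\delta=c_k\sqrt\alpha$, for a small constant $c_k>0$. The dimension is now $O_k(\alpha^{-3})$, so it is absorbed in the factor $2^{O_k(1/\sqrt\alpha)}$. The resulting centers partition the users. By Theorem 2.5, the cost of this partition in the original space is at most
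$$(1+O(\alpha))\mathrm{OPT}_S+2^{O_k(1/\sqrt\alpha)}\operatorname{polylog}(n)\sqrt n/\varepsilon .$$

In the fourth round, apply Lemma 2.2 with $\phi(x)=e_j\otimes(1,x)/\sqrt2$, where $j$ is the part containing $x$. This gives estimates $\hat n_j,\hat\sigma_j$ of the size $n_j$ and the vector sum $\sigma_j$ of each part. For part $j$, output the point $c\in\mathcal B$ that minimizes $\hat n_j\|c\|^2-2\langle\hat\sigma_j,c\rangle$. Its cost exceeds that of the true mean by at most $2|\hat n_j-n_j|+4\|\hat\sigma_j-\sigma_j\|$. With probability $0.99$, these terms sum to $O(k\sqrt{dn}/\varepsilon)$.

Each round uses privacy parameter $\varepsilon/4$, and the failure probabilities sum to less than $0.1$. Rescaling $\alpha$ completes the proof. □

## 4 Private $k$-means – lower bounds

In this section $k\ge3$ is fixed, $t$ is a large integer, and $o(\cdot)$ refers to $t\to\infty$. Our instances lie in a subspace of $\mathbb R^d$. We may assume that the output centers lie in the unit ball of that subspace, since projecting them onto it does not increase the cost.

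### 4.1 Any number of rounds

Let $\mathcal G_0$ be the standard Gaussian on $\mathbb R^t$. Fix a set $\mathcal V$ of $e^{\Omega(t)}$ unit vectors whose pairwise inner products lie in $[-\frac12,\frac12]$. For $v\in\mathcal V$, let
$$\psi_v(x)=e^{-t/2}-\cos\big(\sqrt t\,\langle v,x\rangle\big).$$
This function has mean zero under $\mathcal G_0$. Let $\mathcal G_v$ have density $1+\psi_v/2$ with respect to $\mathcal G_0$.

**Claim 4.1.** *For uniform $v\in\mathcal V$ and every $g$ with values in $[-1,1]$, we have $\mathbb E_v(\mathcal G_v(g)-\mathcal G_0(g))^2\le e^{-\Omega(t)}$.*

*Proof.* We have $\mathcal G_0(\psi_v^2)\le1$. For $v\ne v'$,
$$\mathcal G_0(\psi_v\psi_{v'})=\tfrac12e^{-t\|v-v'\|^2/2}+\tfrac12e^{-t\|v+v'\|^2/2}-e^{-t},$$
which is at most $e^{-t/2}$ in absolute value. So the Gram matrix of the $\psi_v$ has norm at most $1+|\mathcal V|e^{-t/2}$. It follows that $\mathbb E_v\,\mathcal G_0(\psi_vg)^2\le1/|\mathcal V|+e^{-t/2}$. □

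**Claim 4.2.** *Under $\mathcal G_0$, every pair of centers has expected cost at least $t-\frac2\pi$. Under $\mathcal G_v$,*
$$\mathbb E\|x\|^2=t+e^{-\Omega(t)}\qquad\text{and}\qquad\mu:=\mathbb E|\langle v,x\rangle|=\sqrt{\tfrac2\pi}\Big(1+\frac1{2t}\Big)+O(t^{-2}).\tag{10}$$
*In particular, under $\mathcal G_v$ the centers $\pm\mu v$ have expected cost $t-\frac2\pi-\frac2{\pi t}+O(t^{-2})$.*

*Proof.* Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Two centers split the space along a hyperplane, at some distance $a\ge0$ from the origin. The best cost for that split is $t-\varphi(a)^2/(\Phi(a)(1-\Phi(a)))$. For independent standard normals $Z_1,Z_2$,
$$4\Phi(a)(1-\Phi(a))=1-\Pr\big[|Z_1|,|Z_2|\le a\big]\ge\Pr\big[Z_1^2+Z_2^2>2a^2\big]=e^{-a^2}=2\pi\varphi(a)^2 .$$
This proves the first statement.

The first part of (10) follows from $\mathbb E[Z_1^2\cos(\sqrt tZ_1)]=(1-t)e^{-t/2}$. For the second part, integrating by parts four times gives
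$$\int_0^\infty z\varphi(z)\cos(\sqrt t\,z)\,dz=-\varphi(0)/t+O(t^{-2}).$$
Finally, the centers $\pm\mu v$ have expected cost $\mathbb E\|x\|^2-\mu^2$. □

**The instance.** Map $x$ to $x/(20\sqrt t)$ if $\|x\|\le2\sqrt t$, and to $0$ otherwise. Let $\mathcal H_0,\mathcal H_v$ be the images of $\mathcal G_0,\mathcal G_v$. They are supported within distance $0.1$ of the origin, and they inherit Claim 4.1.

For a set $C$ of one or two centers in the unit ball, let $\mathcal H(C)$ be its expected cost under $\mathcal H$. The truncation changes such costs by $e^{-\Omega(t)}$. Put $\Lambda=(t-\frac2\pi)/(400t)$ and $\Gamma=1/(3000t^2)$. By Claim 4.2,
$$\min_C\mathcal H_0(C)\ge\Lambda-e^{-\Omega(t)}\qquad\text{and}\qquad\min_C\mathcal H_v(C)\le\Lambda-4\Gamma.\tag{11}$$

Add $k-2$ new coordinates, with unit vectors $e_1,\dots,e_{k-2}$. For a small constant $c_0>0$, let
$$p=\min\Big\{\frac1k,\ \frac{e^{c_0t}}{\varepsilon\sqrt n}\Big\}.$$
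Under $\mathcal D_v$, a user holds a *cloud point* drawn from $\mathcal H_v$ with probability $p$, and otherwise holds a uniformly random $e_l$. Define $\mathcal D_0$ in the same way from $\mathcal H_0$. By Lemma 2.3(a) with $\lambda=pe^{-\Omega(t)}$, the transcripts of every $\varepsilon$-LDP protocol satisfy
$$\mathbb E_v\mathrm{TV}(P_v,P_0)=o(1).\tag{12}$$

Assume that $n\ge kt^6$, so that $pn\ge t^6$. Let $\mathcal H$ denote the cloud distribution in use.

> **Event $E_2$:** There are between $pn/2$ and $2pn$ cloud points, and at least $pn/2$ copies of each $e_l$. For every set $C$ of one or two centers in the unit ball, the cost of the cloud points is within $\Gamma pn/2$ of $pn\,\mathcal H(C)$.

This event has probability $1-o(1)$. Indeed, for a fixed $C$, Bernstein's inequality bounds the probability of a deviation $\Gamma pn/4$ by $e^{-\Omega(\Gamma^2pn)}=e^{-\Omega(t^2)}$. A sufficiently fine net of the sets $C$ has size $e^{O(t\log t)}$.

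**Theorem 4.3.** *For every $k\ge3$ there is $c>0$ such that the following holds whenever $\alpha\le c$, $d\ge\alpha^{-1/2}$ and $n\ge\alpha^{-5}$. Every $\varepsilon$-LDP $(1+\alpha,\eta)$-approximation for $k$-means, with any number of rounds, has*
$$\eta\ge\min\big\{c\alpha n,\ 2^{c/\sqrt\alpha}\sqrt n/\varepsilon\big\}.$$

*Proof.* Take $t=\lfloor(3000\alpha)^{-1/2}\rfloor$, so that $\alpha\le\Gamma$. For small $c$ we have $d\ge t+k$ and $n\ge kt^6$. It suffices to rule out $\eta\le\Gamma pn$, so assume this bound.

Let $C^\circ$ be the set of output centers of norm at most $0.4$, if there are one or two of them. Otherwise let $C^\circ=\{0\}$.

Run the protocol on $\mathcal D_v$, and suppose that it succeeds and that $E_2$ holds. By (11), $\mathrm{OPT}_S\le pn(\Lambda-3.5\Gamma)$. Since $\Lambda\le1/400$, the output costs at most $pn(\Lambda-2\Gamma)\le pn/400$.

Therefore each $e_l$ has a center within distance $0.1$, which accounts for $k-2$ centers of norm at least $0.9$. Some cloud point also has a center within distance $0.1$. So every cloud point has a center within distance $0.3$, and is served by $C^\circ$. By $E_2$,
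$$\mathcal H_v(C^\circ)\le\Lambda-\Gamma.\tag{13}$$
Thus (13) has probability at least $0.9-o(1)$ under $P_v$.

Under $P_0$, the set $C^\circ$ is independent of $v$. By (11), inequality (13) requires $\mathcal H_0(C^\circ)-\mathcal H_v(C^\circ)\ge\Gamma/2$. By Claim 4.1 and Markov's inequality, this has probability $o(1)$ over $v$. We have contradicted (12). □

### 4.2 One round

Let $m=Kt^2$ for a large constant integer $K$, and let $v$ be uniform in $\{\pm1/\sqrt m\}^m$. Take $\mu_0,\mu_1$ from (P3). For $b\in\{0,1\}$, define $\mathcal H_{v,b}$ as follows: draw $z\sim\mu_b$, and then draw $x\in\{\pm1/\sqrt m\}^m$ with independent coordinates and mean $zv$.

Under this distribution, $\|x\|=1$ and $\mathbb Ex=0$. The quantity $a_b=\mathbb E|\langle x,v\rangle|$ does not depend on $v$, and it is within $1/\sqrt m$ of $\mathbb E_{\mu_b}|z|$. For large $K$ we therefore have
$$\Delta:=a_1-a_0=\Omega(1/t).$$

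Let $g$ be a function on the cube with values in $[-1,1]$ and Fourier coefficients $\hat g(I)$. As a function of $v$, the expectation $\mathcal H_{v,b}(g)$ has Fourier coefficients $\hat g(I)\,\mathbb E_{\mu_b}z^{|I|}$. By Parseval's identity,
$$\mathbb E_v\big(\mathcal H_{v,1}(g)-\mathcal H_{v,0}(g)\big)^2=\sum_{|I|>t}\hat g(I)^2\big(\mathbb E_{\mu_1}z^{|I|}-\mathbb E_{\mu_0}z^{|I|}\big)^2\le4^{-t}.\tag{14}$$

**The instance.** We describe the instance in a ball of radius 1000. Shrinking it to the unit ball changes $\eta$ only by a constant factor. Add new unit vectors $e_0,\dots,e_{k-3}$. For a small constant $c_k>0$, let
$$p=\min\Big\{\frac{c_k}t,\ \frac{2^{t/2}}{\varepsilon\sqrt n}\Big\}.$$
Under $\mathcal D_{v,b}$, a user holds:

- with probability $p$, a *cloud point* $100e_0+x$, where $x\sim\mathcal H_{v,b}$;
- with probability $p$, the *decoy* $-\sqrt{10^4-a_0-a_1}\;e_0$;
- otherwise, a uniformly random one of the $k-1$ *anchors* $v,\,-v,\,1000e_1,\dots,1000e_{k-3}$.

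Suppose we place a center at each anchor, and the last center either at $100e_0$ or at the decoy. The expected costs of these two solutions, divided by $pn$, are
$$U_{\rm cloud}=10^4+2-a_0-a_1\qquad\text{and}\qquad U_{\rm decoy}=10^4+2-2a_b .$$
The first is smaller by $\Delta$ when $b=0$. The second is smaller by $\Delta$ when $b=1$.

Assume that $pn\ge t^3$. By Chebyshev's inequality, the following event has probability $1-o(1)$.

> **Event $E_3$:** Each anchor has at least $n/(2k)$ copies. The number of cloud points, the number of decoy points, and the sums of $|\langle x,v\rangle|$ and of $x$ over the cloud are all within $o(\Delta pn)$ of their expectations.

**Claim 4.4.** *Suppose that $E_3$ holds and that $\operatorname{cost}_S(C)\le\mathrm{OPT}_S+\Delta pn/2$. Then $C$ has a center within distance 80 of $100e_0$ if and only if $b=0$.*

*Proof.* The cost of $C$ is $O(pn)$. So the center nearest to each anchor is at distance $O(\sqrt{kp})=o(1)$ from it, and these $k-1$ centers are distinct. Let $c$ be the remaining center.

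Move the $k-1$ centers onto their anchors, and let $s$ be the largest displacement. The cost of the anchor points falls by at least $s^2n/(2k)$. The cost of the other points rises by $O(spn)$. The net increase is therefore $O(kp^2n)$, which is at most $\Delta pn/4$ for small $c_k$. The new solution costs at most
$$pn\big(\min\{U_{\rm cloud},U_{\rm decoy}\}+\tfrac34\Delta+o(\Delta)\big).\tag{15}$$

There are three possibilities for $c$.

- It is farther than 80 from both $100e_0$ and the decoy. Then every cloud point and decoy point pays at least $79^2$. This contradicts (15), since $2\cdot79^2>12000$.
- It is within 80 of the decoy. Then the cloud is served by $\pm v$, and the cost is at least $pn(U_{\rm decoy}-o(\Delta))$.
- It is within 80 of $100e_0$. Then $c$ serves the whole cloud, and the decoy is served by $\pm v$. The cloud pays at least its cost around its own mean, which is $pn(1-o(\Delta))$. So the cost is at least $pn(U_{\rm cloud}-o(\Delta))$.

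By (15), the second possibility must occur when $b=1$, and the third when $b=0$. The centers near the anchors are farther than 80 from $100e_0$. □

**Theorem 4.5.** *For every $k\ge3$ there is $c>0$ such that the following holds whenever $\alpha\le c$, $d\ge\alpha^{-2}$ and $n\ge\alpha^{-5}$. Every one-round $\varepsilon$-LDP $(1+\alpha,\eta)$-approximation for $k$-means has*
$$\eta\ge\min\big\{c\alpha^2n,\ 2^{c/\alpha}\sqrt n/\varepsilon\big\}.$$

*Proof.* Take $t=\lfloor c'/\alpha\rfloor$, with $c'$ small enough that $\alpha\le\Delta/10^5$ and $m+k\le d$. For small $c$ we have $pn\ge t^3$.

Suppose that the additive error, in the scale of the instance, is at most $\Delta pn/4$. By Claim 4.4, the output then determines $b$ with probability at least $0.9-o(1)$.

However, $\mathcal D_{v,0}$ and $\mathcal D_{v,1}$ differ only in the cloud. By (14) and Lemma 2.3(b), their transcripts are at average total variation distance $O(\varepsilon p2^{-t}\sqrt n)=o(1)$. This is a contradiction. Hence $\eta=\Omega(\Delta pn)$, which gives the stated bound. □

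## 5 Private coresets

The optimal centers of a $(\gamma,\eta)$-coreset of $S$ cost at most $\gamma^2\mathrm{OPT}_S+(\gamma+1)\eta$ on $S$. So Theorem 4.5 also applies to coresets, after adjusting $c$. We now show that it is tight for both tasks. We then show that, with interaction, coresets are harder than clustering.

### 5.1 A one-round construction

The cost of any $k$ centers can be approximated from Gaussian kernel sums. These sums can be released privately in one round, as in [21].

Let $R=10/\alpha+2$, and let $\mathcal R$ be the set of powers of two in $[1/(2n),\,2(R+1)]$. Write
$$K_S(j,r,a)=\sum_{x\in S}e^{-j\|x-a\|^2/r^2}.$$

**Lemma 5.1.** *There is $D=O_k(1/\alpha)$ such that the following holds. Let $S$ and $P$ each consist of $n$ points of $\mathcal B$, and let $\eta_0\ge1$. Suppose that $|K_S(j,r,a)-K_P(j,r,a)|\le\eta_0$ for all $j\in[D]$, $r\in\mathcal R$ and $\|a\|\le R$. Then $P$ is a $(1+\alpha,\,2^{O_k(1/\alpha)}\eta_0)$-coreset of $S$.*

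*Proof.* Fix centers $C$. If they all have norm at least $10/\alpha$, then all points of $\mathcal B$ have the same cost up to a factor $1+\alpha$, and we are done. Otherwise, centers of norm greater than $R$ serve no point of $\mathcal B$. So we may assume that $\|c_i\|\le R$ for all $i\in[k]$.

Let $s=\operatorname{dist}(x,C)$ and $\chi(a)=\max\{0,1-|\log_2a|\}$. For $x\in\mathcal B$, the sum $\sum_{r\in\mathcal R}s^2\chi(s/r)$ equals $s^2$ when $s\ge1/n$. It is always within $1/n^2$ of $s^2$.

For a given $r$, put $y_i=e^{-\|x-c_i\|^2/r^2}$. Since $(s/r)^2=-\ln\max_iy_i$, we can write
$$(s/r)^2\chi(s/r)=\Psi(y_1,\dots,y_k),$$
where $\Psi$ is a fixed Lipschitz function on $[0,1]^k$ that vanishes unless $\max_iy_i\in[e^{-4},e^{-1/4}]$.

Let $\omega(y)=\prod_i(1-y_i)^2$. On the support of $\Psi$ it is at least $(1-e^{-1/4})^{2k}$. So $\Psi/\omega$, extended by zero, is $O_k(1)$-Lipschitz. Apply (P2) to this function and multiply the result by $\omega$. We obtain a polynomial $H$ of degree $D=O_k(1/\alpha)$ with $|H-\Psi|\le\alpha\omega/10$ on $[0,1]^k$.

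Define $f(x)=\sum_{r\in\mathcal R}r^2H(y)$. We have $\omega(y)\le\min\{1,(s/r)^4\}$ and $\sum_rr^2\min\{1,(s/r)^4\}\le3s^2$. Therefore
$$|f(x)-s^2|\le0.3\,\alpha s^2+1/n^2.\tag{16}$$

A monomial $\prod_iy_i^{j_i}$ of degree $j\ge1$ equals $e^{-j\|x-a\|^2/r^2}$ times a constant in $(0,1]$, where $a=\sum_ij_ic_i/j$. The constant monomial has the same sum over $S$ and over $P$. By (P1), the sums of $f$ over $S$ and over $P$ thus differ by at most $2^{O_k(1/\alpha)}\eta_0$. Together with (16), this proves the lemma. □

**Theorem 5.2.** *For every $k$ and $\alpha$ there is a one-round $\varepsilon$-LDP protocol that, with probability $0.9$, outputs a $(1+\alpha,\eta)$-coreset with*
$$\eta=2^{O_k(1/\alpha)}\sqrt{dn}\,\operatorname{polylog}(n)/\varepsilon .$$
*The same bound holds for a $(1+\alpha,\eta)$-approximation of $k$-means.*

*Proof.* Each $K_S(j,r,\cdot)$ is $2n^2\sqrt D$-Lipschitz. Up to an additive 1, it therefore suffices to know it on a net of size $(nD/\alpha)^{O(d)}$.

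Each Gaussian kernel is an inner product of unit feature vectors in a Hilbert space. Project the feature vector of $x$ onto the finite-dimensional span of the feature vectors of the net points. Concatenate these projections over the $D|\mathcal R|$ pairs $(j,r)$, and divide by $\sqrt{D|\mathcal R|}$.

By Lemma 2.2 and a union bound, with probability $0.9$ we obtain all the values on the net to within $O_k(1)\operatorname{poly}(1/\alpha,\log n)\sqrt{dn}/\varepsilon$. The server outputs any $n$-point multiset $P\subseteq\mathcal B$ that agrees with the estimates to this accuracy. One exists, namely $S$. Lemma 5.1 now applies. For $k$-means, output the optimal centers of $P$ and rescale $\alpha$. □

### 5.2 Coresets are harder than clustering

A coreset has to be accurate even for poor choices of centers. Such centers can amplify the ripple of Section 4.1.

**Theorem 5.3.** *For every $k\ge3$ there is $c>0$ such that the following holds whenever $\alpha\le c$, $d\ge\alpha^{-2/3}$ and $n\ge\alpha^{-5}$. Every $\varepsilon$-LDP protocol that outputs a $(1+\alpha,\eta)$-coreset with probability $0.9$, with any number of rounds, has*
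$$\eta\ge\min\big\{c\alpha n,\ 2^{c/\alpha^{2/3}}\sqrt n/\varepsilon\big\}.$$

*Proof.* Use the instance of Section 4.1 with $t=\lfloor(6000\alpha)^{-2/3}\rfloor$. Let $\Gamma'=t^{-3/2}/6000$, so that $\Gamma'\ge\max\{\alpha,\Gamma\}$.

Consider the centers $C_v=\{\pm v/20\}$. Before scaling they are $\pm\sqrt t\,v$, with expected cost $\mathbb E\|x\|^2+t-2\sqrt t\,\mathbb E|\langle v,x\rangle|$. By (10),
$$\mathcal H_0(C_v)-\mathcal H_v(C_v)=\frac{\sqrt{2/\pi}+o(1)}{400\,t^{3/2}}\ge10\Gamma' .$$

Suppose that $\eta\le\Gamma'pn$. When the protocol succeeds and $E_2$ holds, the cost of $C_v\cup\{e_1,\dots,e_{k-2}\}$ on the coreset is within $3\Gamma'pn$ of $pn\,\mathcal H(C_v)$. So for every $v$, comparing this cost with a threshold distinguishes $P_v$ from $P_0$ with probability $0.9-o(1)$. This contradicts (12). Hence $\eta>\Gamma'pn$, which gives the stated bound. □

### 5.3 Proof of Theorem 1.1

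The assumption on $d$ gives $\sqrt{dn}\le n^{\theta-\Omega(1)}$. For the upper bounds, take $\alpha=K/\log^2n$ in Theorem 3.6 and $\alpha=K/\log n$ in Theorem 5.2. For a large constant $K$, both additive errors are at most $n^\theta$. Since $\mathrm{OPT}_S\le n$, the first protocol is also a $(1,O(n/\log^2n))$-approximation.

For the lower bounds, take $\alpha=c'/\log^2n$ in Theorem 4.3, $\alpha=c'/\log n$ in Theorem 4.5, and $\alpha=c'/\log^{3/2}n$ in Theorem 5.3. The conditions on $n$ and $d$ hold for large $n$. For a small constant $c'$, the second term of each minimum exceeds $n$. So in all three cases $\eta=\Omega(n/\log^2n)$, which exceeds $n^\theta$. The first case also covers protocols with ratio exactly 1. □
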